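\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{One Latent Variable Suffices:\\ Exact Autonomous Lifts of Marginal Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The curves of densities that arise as observed marginals of an autonomous ordinary differential equation with random latent variables are characterized. A curve on $[0,\infty)$ arises in this way, from a positive continuous initial density in some finite dimension, if and only if it is positive, is lower semicontinuous, and satisfies a Harnack inequality in probability, uniformly in time. Whenever this holds, one latent variable suffices. The vector field is $C^\infty$, and if the initial marginal is smooth, the latent variable can be an independent standard Gaussian. Consequently, the observed marginals of any time-homogeneous Markov process with a positive continuous density are reproduced exactly, for all times, by a deterministic autonomous flow with one more dimension than the observable. Under bounds on logarithmic derivatives, an explicit globally Lipschitz field is given. On finite horizons, a single analytic Lipschitz field reproduces every admissible curve through the choice of its initial density. The reduction to one latent variable can fail if the trajectories are required to be bounded.
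\end{abstract}

\section{Introduction}

A standard model for a partially observed ensemble couples an observable $x\in\R^d$ to a latent variable $y\in\R^m$ through an autonomous system with a random initial state,
\begin{equation}\label{eq:ode}
\dot q=R(q),\qquad q=(x,y),\qquad q(0)\sim f_0 .
\end{equation}
The joint density solves the Liouville equation, and only its marginal is measured:
\begin{equation}\label{eq:liouville}
\partial_tf_t+\nabla\cdot(f_tR)=0,\qquad \rho_t(x)=\int_{\R^m}f_t(x,y)\,dy .
\end{equation}
Wang and Jacobs \cite{WJ} infer the vector field from $\rho$. Their premise is that diffusion and other irreversible processes become deterministic and reversible once enough latent variables are added. In their third experiment, an autonomous neural field with one Gaussian latent coordinate fits the marginals markedly better than a field with none. This raises the question answered here: \emph{which curves $\rho$ are produced exactly by \eqref{eq:ode}--\eqref{eq:liouville}, and how many latent variables are needed?}

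If the coefficients may depend on time, matching marginals is classical. Gy\"ongy \cite{Gy} mimics an It\^o process by a diffusion. The probability-flow equation \cite{Song}, analyzed under weak regularity by Cont \cite{Cont}, mimics a diffusion by a differential equation. Such an equation becomes autonomous when time is appended to the state, but the new coordinate must start from a point mass, so there is no joint density. If the clock starts from a density, it blurs the marginals by a convolution in time.

For autonomous fields, the closest existence result is that of De Nitti and Fern\'andez-Real \cite{DF}, who transport one density to another by a field that need not be continuous. Augmented neural ODEs \cite{Dupont,Zhang} represent a prescribed map with extra coordinates that start at zero. These results concern two instants. Nguyen and Malysheva \cite{NM} study which part of an autonomous drift is determined by several marginals when the whole state is observed. Wang, George and Jacobs \cite{WGJ} fit autonomous stochastic equations with hidden coordinates to snapshots, and list the choice of the hidden dimension from data as a next step. None of these works determines the set of attainable curves.

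In this paper that set is determined for every $m\ge1$, and it is shown not to depend on $m$. It also does not grow when the flow is replaced by a time-homogeneous Markov process (Theorem~\ref{thm:main}). The marginals of one experiment can therefore show that hidden variables are present, but, within the class of smooth fields, never that there are two of them. Two Lipschitz versions are proved, and an example shows that the latent variable must in general be unbounded.

Several classical ideas enter the proofs. Writing a function exactly in terms of convolutions is the subject of the factorization theorems of Cohen \cite{Cohen} and Dixmier and Malliavin \cite{DM}. The kernel in Theorem~\ref{thm:lip} is a finite-order form of the device in \cite{DM}. Producing a density as the occupation measure of a fast path is the chattering of control theory \cite{Young}. The universal curve in Theorem~\ref{thm:universal} follows Birkhoff \cite{Birkhoff}, and the latent law is normalized by Rosenblatt's transformation \cite{Ros}. The additional difficulty here is that all terms must be nonnegative, and infinitely many clocks of increasing precision must share one latent coordinate of one smooth flow.

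Section~\ref{sec:forward} derives the constraint that autonomy places on the marginals. Section~\ref{sec:inverse} develops an iteration that builds a lift. Section~\ref{sec:conv} proves its convergence and treats Lipschitz fields and bounded trajectories. Section~\ref{sec:examples} gives three examples.

\section{Characteristic constraint on the forward problem}\label{sec:forward}

\paragraph{Notation}
The time interval $I$ is $[0,T]$ or $[0,\infty)$. A \emph{marginal curve} is a family $(\rho_t)_{t\in I}$ of probability densities on $\R^d$, $d\ge1$. Smooth means $C^\infty$, and l.s.c.\ and u.s.c.\ stand for lower and upper semicontinuous. For an l.s.c.\ function $u:I\times\R^d\to(0,\infty]$ with each $u_t$ integrable, set
\[
u_t^{[L]}(x):=\min_{s\in I,\ |s-t|\le L}u_s(x),\qquad
D_u(L,C):=\sup_{t\in I}\int\bigl(u_t-Cu_t^{[L]}\bigr)_+\,dx .
\]
The function $u^{[L]}$ is again positive and l.s.c. Two elementary facts are used repeatedly. First, a positive l.s.c.\ function dominates a positive multiple of any bounded function with compact support. Second, u.s.c.\ functions that decrease pointwise to zero on a compact set converge uniformly (Dini's theorem).

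\begin{definition}[Admissible curve]
A marginal curve is \emph{admissible} if it has a jointly l.s.c.\ version with values in $(0,\infty]$ such that
\begin{align}
\lim_{L\downarrow0}D_\rho(L,1)&=0,\tag{H1}\\
\lim_{C\to\infty}D_\rho(L,C)&=0\quad\text{for every }L>0.\tag{H2}
\end{align}
Pointwise statements about an admissible curve refer to such a version.
\end{definition}

With $X_t\sim\rho_t$, the conditions say that the Harnack ratio $\rho_t(X_t)/\rho_t^{[L]}(X_t)$ tends to one in probability as $L\downarrow0$ and is bounded in probability for each $L$, uniformly in $t$.

\begin{lemma}[Harnack inequality in probability]\label{lem:nec}
\emph{(i)} On $[0,T]$, every positive l.s.c.\ marginal curve is admissible.

\emph{(ii)} If a time-homogeneous Markov process on $\R^{d+m}$ has one-time densities $f_t$ that are positive and jointly continuous on $I\times\R^{d+m}$, then $\rho_t=\int f_t\,dy$ is admissible.
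\end{lemma}

\begin{proof}
For a positive l.s.c.\ curve on either type of interval, the function
\[
e_t(L,C):=\int\bigl(\rho_t-C\rho_t^{[L]}\bigr)_+=1-\int\min\bigl(\rho_t,C\rho_t^{[L]}\bigr)
\]
is u.s.c.\ in $t$ by Fatou's lemma. Lower semicontinuity gives $\rho_t^{[L]}\uparrow\rho_t$ as $L\downarrow0$, so $e_t(L,1)\downarrow0$. Positivity gives $e_t(L,C)\downarrow0$ as $C\uparrow\infty$. By Dini's theorem both limits are uniform on compact sets of times, which proves (i).

In (ii), $\rho$ is positive, and it is l.s.c.\ by Fatou's lemma. Since $\rho_t^{[L]}\ge\int f_t^{[L]}dy$, we have $D_\rho\le D_f$. It remains to treat $f$ on $[0,\infty)$. Let $L\le L_0\le t$, and let $\mathcal P$ be the transition operator over the time $t-L_0$, acting on measures. For $|s|\le L$,
\[
f_{t+s}=\mathcal Pf_{L_0+s}\ge\mathcal Pf_{L_0}^{[L]}\quad\text{a.e.}
\]
Taking rational $s$ and using continuity gives $f_t^{[L]}\ge\mathcal Pf_{L_0}^{[L]}$ a.e. Hence
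\[
\min\bigl(f_t,Cf_t^{[L]}\bigr)\ge\mathcal P\min\bigl(f_{L_0},Cf_{L_0}^{[L]}\bigr).
\]
As $\mathcal P$ preserves mass, the supremum defining $D_f(L,C)$ can be restricted to $t\in[0,L_0]$, where both limits are uniform.
\end{proof}

\begin{remark}[Relation to the Eulerian sensitivity]
For a flow $\Phi_t$, the ratio $f_{t+s}/f_t$ at the point $\Phi_t(q)$ equals $f_s(q)/f_0(q)$, so it is conserved along characteristics. For the family $\alpha R$, the Eulerian sensitivity of \cite{WJ} at $\alpha=1$ is $G=t\,\partial_t\log f_t$, and the law of $G/t$ is therefore independent of $t$. Conditions (H1) and (H2) are what survives of this conservation law after marginalization.
\end{remark}

\section{Inverse problem -- construction of the lift}\label{sec:inverse}

\begin{definition}[Autonomous lift]
A \emph{lift} of $\rho$ with $m$ latent variables consists of a complete $C^1$ vector field $R$ on $\R^{d+m}$, with flow $\Phi_t$, and a positive continuous probability density $f_0$, such that
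\begin{equation}
\boxed{\ (\Pi\circ\Phi_t)_\#f_0=\rho_t\quad\text{for every }t\in I,\ }
\end{equation}
where $\Pi(x,y)=x$.
\end{definition}

Throughout this section $\rho$ is admissible. It is extended to $t\in\R$ by its values at the endpoints of $I$, which preserves lower semicontinuity, (H1) and (H2).

The orbits of the lift are fixed in advance, and only the speed along them depends on the data. The orbits are grouped into shells. Each shell lingers at the values of $y$ at which it projects to places where mass is still missing, and crosses all other values quickly. Each new shell supplies a fixed fraction of the missing mass.

\subsection{Flows with prescribed characteristics}

We use Whitney's approximation theorem \cite[Lemma 6]{Whitney}: if $U_0:\R\to\R^n$ is $C^k$, $k<\infty$, and $\varepsilon:\R\to(0,\infty)$ is continuous, then some real-analytic $U$ satisfies $|U^{(l)}-U_0^{(l)}|<\varepsilon$ pointwise for $0\le l\le k$.

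Take a dense sequence $(z_n)$ in $\R^{d+1}$ and a smooth curve whose value at each integer $n$ is $z_{|n|}$. Approximating it within $1/(1+|y|)$ gives a real-analytic curve $(W,\log r):\R\to\R^d\times\R$ under which every half-line has dense image. Fix this curve and put
\[
A_y\xi:=W(y)+r(y)\xi .
\]

A \emph{schedule} is a smooth bijection $\eta:\R\to\R$ with $\eta'>0$ and $\eta(0)=0$. A \emph{schedule field} is a smooth function $Y(\xi,\tau)$ such that each $Y(\xi,\cdot)$ is a schedule. Its inverse in $\tau$ is denoted by $\theta(\xi,\cdot)$. A schedule field on $\R^d\times\R$ defines a diffeomorphism
\[
\Psi(\xi,\tau):=\bigl(A_{Y(\xi,\tau)}\xi,\ Y(\xi,\tau)\bigr)
\]
of $\R^{d+1}$, and $R:=\Psi_*\partial_\tau$ is a complete smooth autonomous field. In the label coordinates $(\xi,\tau)$ its flow is $\tau\mapsto\tau+t$. By a change of variables, the initial density $\Psi_\#g$ produces at time $t$ the marginal
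\begin{equation}\label{eq:M}
\M_t[g](x):=\int_\R\Bigl[g\bigl(\xi,\theta(\xi,y)-t\bigr)\,\partial_y\theta(\xi,y)\Bigr]_{\xi=A_y^{-1}x}\ r(y)^{-d}\,dy .
\end{equation}
The operator $\M_t$ is linear, monotone and mass preserving, and $\M_t[g]=\M_0[g(\cdot,\cdot-t)]$. If $g$ is bounded with compact support, so is $\M_t[g]$. If $g$ is also continuous, then $\M[g]$ is continuous in $(t,x)$. Formula \eqref{eq:M} involves $Y$ only for the labels $\xi$ on which $g$ lives, so $Y$ can be built one region at a time.

\subsection{Scheduling of one shell}

Let $S_0:=\{|\xi|\le2\}$ and $S_j:=\{2^j\le|\xi|\le2^{j+1}\}$ for $j\ge1$. All cubes are closed and parallel to the axes, and $2c$ is the cube concentric with $c$ of twice the side. Fix a cube $P\subset\{3/2<|\xi|<2\}$, of side $\ell$, and put $P_j:=2^jP$.

\begin{lemma}[Occupation densities of a shell]\label{lem:shell}
There is a constant $\Lambda=\Lambda(d)\ge1$ with the following property. Let $j\ge0$, $\delta>0$, and let $\eta_-$ be a schedule. Put
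\[
E_i:=S_j\times[i\delta,(i+1)\delta]\quad(i\in\mathbb Z),\qquad V:=\delta|P_j| .
\]
For each $i$, let $\sigma_i:\R^d\to(0,\infty]$ be l.s.c., and let $\pi_i\le\sigma_i$ be a continuous probability density with compact support. Let $K$ be a compact set, possibly empty, on which $\pi_0>0$.

Then there is a schedule field $Y$ on $S_j\times\R$ that equals a schedule $\eta_+(\tau)$ near the outer boundary and, if $j\ge1$, equals $\eta_-(\tau)$ near the inner boundary, such that
\begin{equation}\label{eq:upper}
\M_0[\one_{E_i}]\le\Lambda V\sigma_i\quad\text{on }\R^d,\qquad i\in\mathbb Z .
\end{equation}
Moreover, there is a smooth $\phi$ with $0\le\phi\le1$, supported in the interior of $E_0$, such that
\begin{equation}\label{eq:lower}
\int\phi\ge V/2,\qquad \M_0[\phi]\ge V\pi_0/\Lambda\quad\text{on }K .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: cells.} Say that $y$ \emph{serves} a cube $c$ of side $h$ if $c\subset A_yP_j\subset2c$. By the density property of $(W,\log r)$, every half-line contains an interval of positive length all of whose points serve $c$. For such $y$,
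\begin{equation}\label{eq:serve}
(2h)^{-d}|P_j|\le r(y)^{-d}\le h^{-d}|P_j|,\qquad A_yS_j\subset c^*,
\end{equation}
where $c^*$ is the closed ball of radius $8h/\ell$ about the center of $c$. As $c$ runs over a grid of mesh $h$, each point lies in at most $N=N(d)$ of the balls $c^*$.

For each $i$ take a grid of mesh $h_i$, put $p_{i,c}:=\int_c\pi_i$, and let $\mathcal C_i$ be the finite set of cells with $p_{i,c}>0$. The density $\pi_i$ is uniformly continuous, and $\sigma_i$ has a positive lower bound near its support. For small $h_i$ we therefore have
\begin{equation}\label{eq:mesh}
p_{i,c}\,h_i^{-d}\le2\sigma_i\quad\text{on }c^*,\qquad c\in\mathcal C_i .
\end{equation}
For small $h_0$, also $p_{0,c}h_0^{-d}\ge\pi_0(x)/2$ whenever $x\in K\cap c$.

\emph{Step 2: the outer schedule.} Put $b_0:=0$. For $i=0,1,\dots$ and $c\in\mathcal C_i$, choose a nondegenerate compact interval $J_{i,c}$ of points that serve $c$, lying strictly above $\max\{b_i,\eta_-((i+1)\delta)\}$. Then choose $b_{i+1}>b_i+1$ strictly above these intervals. For $i=-1,-2,\dots$ choose the intervals strictly below $\min\{b_{i+1},\eta_-(i\delta)\}$, and $b_i<b_{i+1}-1$ strictly below them. Let $\psi_{i,c}$ be a smooth probability density supported in $J_{i,c}$.

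Choose a smooth function $\omega$ with $0<\omega\le(\eta_-^{-1})'$, so small on each $[b_i,b_{i+1}]$ that
\[
\delta_i:=\delta-\int_{b_i}^{b_{i+1}}\omega\ \ge\ \frac\delta2,\qquad
\int_{b_i}^{b_{i+1}}\omega(y)\,r(y)^{-d}\,\one_{A_yS_j}\,dy\le V\sigma_i .
\]
The second condition can be met because the sets $A_yS_j$, $b_i\le y\le b_{i+1}$, lie in one compact set. Define
\[
\theta_+(y):=\int_0^y\Bigl(\omega+\sum_i\delta_i\sum_{c\in\mathcal C_i}p_{i,c}\psi_{i,c}\Bigr).
\]
Then $\theta_+(b_i)=i\delta$, so $\eta_+:=\theta_+^{-1}$ is a schedule. If $\eta_+$ were used on the whole shell, \eqref{eq:serve} and \eqref{eq:mesh} would bound $\M_0[\one_{E_i}]$ by
\begin{equation}\label{eq:bulk}
\int_{b_i}^{b_{i+1}}\theta_+'\,r^{-d}\,\one_{A_yS_j}\,dy
\le V\sigma_i+V\sum_{c\in\mathcal C_i}p_{i,c}h_i^{-d}\one_{c^*}
\le(1+2N)V\sigma_i .
\end{equation}
For $j=0$ we take $Y=\eta_+$, and \eqref{eq:upper} follows.

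The two schedules are ordered:
\begin{equation}\label{eq:order}
\tau\,\bigl(\eta_+(\tau)-\eta_-(\tau)\bigr)\ge0 .
\end{equation}
Indeed, let $i\ge0$. The inequality $\theta_+\le\eta_-^{-1}$ holds at $b_i$, because $b_i\ge\eta_-(i\delta)$. On $[b_i,b_{i+1}]$ it persists while $y\le\eta_-((i+1)\delta)$, because $\theta_+'=\omega$ there. For larger $y$ in this interval, $\theta_+\le(i+1)\delta\le\eta_-^{-1}$. Negative times are symmetric.

\emph{Step 3: the transition layer.} Let $j\ge1$. Fix a smooth nondecreasing $\chi$ that vanishes on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$. For a smooth even function $\epsilon:\R\to(0,\frac12]$, nonincreasing in $|\tau|$, put
\[
Y(\xi,\tau):=\eta_-(\tau)+\chi\Bigl(\frac{|\xi|-2^j}{\epsilon(\tau)}\Bigr)\bigl(\eta_+(\tau)-\eta_-(\tau)\bigr).
\]
By \eqref{eq:order}, the term of $\partial_\tau Y$ that contains $\chi'$ is nonnegative. Hence $\partial_\tau Y\ge\min(\eta_-',\eta_+')>0$. Also $Y$ lies between $\eta_-$ and $\eta_+$. Thus $Y$ is a schedule field with the required boundary values.

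Let $Z_i:=\{(\xi,\tau)\in E_i:|\xi|\le2^j+\epsilon(\tau)\}$. On $E_i\setminus Z_i$ we have $Y=\eta_+$ and $\partial_\tau Y=\eta_+'$, so this part contributes at most \eqref{eq:bulk}. On $E_i$, the values of $Y$ lie in a compact interval $H_i$ and $1/\partial_\tau Y$ is bounded, both independently of $\epsilon$. With $\epsilon_i:=\max_{[i\delta,(i+1)\delta]}\epsilon$, it follows that
\[
\M_0[\one_{Z_i}](x)\le C_i\,\lambda_i(x,\epsilon_i),\qquad
\lambda_i(x,e):=\bigl|\{y\in H_i:\ 2^j\le|A_y^{-1}x|\le2^j+e\}\bigr|,
\]
where $C_i$ does not depend on $\epsilon$. For $e\le1$ the functions $\lambda_i(\cdot,e)$ are u.s.c.\ and vanish outside one compact set. As $e\downarrow0$, $\lambda_i(x,e)$ decreases to the measure of the zero set in $H_i$ of
\[
y\longmapsto|x-W(y)|^2-4^jr(y)^2 .
\]
This function is real-analytic, and it is not identically zero by the density property. The limit is therefore zero for every $x$, and it is uniform by Dini's theorem. So there are $e_i>0$ such that $\epsilon_i\le e_i$ implies $\M_0[\one_{Z_i}]\le V\sigma_i$. Choosing $\epsilon$ to satisfy all these inequalities gives \eqref{eq:upper} for any $\Lambda\ge2+2N$.

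\emph{Step 4: the lower bounds.} The set $P_j\times\theta_+\bigl(\bigcup_cJ_{0,c}\bigr)$ is compact and lies in the interior of $E_0$, and $Y=\eta_+$ on $P_j\times\R$. Take $\phi$ equal to $1$ on this compact set. Then $\int\phi\ge|P_j|\delta_0\ge V/2$. If $x\in K$ lies in the cell $c$, then $A_y^{-1}x\in P_j$ for $y\in J_{0,c}$, and so
\[
\M_0[\phi](x)\ge\delta_0\,p_{0,c}\,(2h_0)^{-d}|P_j|\ge2^{-d-2}V\pi_0(x).
\]
The lemma holds with $\Lambda:=\max\{2+2N,\,2^{d+2}\}$.
\end{proof}

\subsection{Reduction of the residual}

Let $B_j:=S_0\cup\dots\cup S_{j-1}$. A \emph{pair of stage $j$} consists of a schedule field $Y$ on $B_j\times\R$, equal to a single schedule near the boundary, and a smooth $g\ge0$ with compact support in the interior of $B_j\times\R$, such that for all $t\in\R$ and $n\in\mathbb N$
\begin{align}
u_t:=\rho_t-\M_t[g]&\ge2^{-j}\rho_t,\label{eq:R1}\\
\M_t\bigl[\one_{B_j\times[-n,n]}\bigr]&\le C_{j,n}\,\rho_t,\label{eq:R2}
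\end{align}
with constants $C_{j,n}$ independent of $t$. The \emph{residual} $u_t$ has mass $\mu:=1-\int g>0$ at every time. At stage $0$, $B_0$ is empty and $g=0$. Condition \eqref{eq:R2} allows a little mass to be placed on every orbit, which will make $f_0$ positive.

\begin{proposition}[Contraction of the residual]\label{prop:step}
Let $\kappa:=1/(48\Lambda^2)$. Every pair $(Y,g)$ of stage $j$ extends to a pair $(Y,\,g+g_j+w_j)$ of stage $j+1$, where $g_j,w_j\ge0$ are smooth with compact support, and:
\begin{enumerate}
\item[(i)] $g_j$ is supported in $S_j\times(0,\infty)$, and $\int g_j\ge\kappa\mu$;
\item[(ii)] $w_j>0$ on $\{|\xi|\le2^j,\ |\tau|\le j\}$, and $F_j(x,y):=\int_{-\infty}^y(\Psi_\#w_j)(x,y')\,dy'$ has all derivatives of order at most $j$ bounded by $2^{-j}$;
\item[(iii)] if $\rho_0$ is smooth, then $\M_0[g_j](x)\ge\kappa u_0(x)$ for $|x|\le j$.
\end{enumerate}
\end{proposition}

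\begin{proof}
\emph{Step 1: the target densities.} The residual is positive and l.s.c., because $\M[g]$ is continuous. Put $\bar g_\delta(\xi,\tau):=\max_{|s|\le\delta}g(\xi,\tau-s)$. Then $u_t^{[\delta]}\ge\rho_t^{[\delta]}-\M_t[\bar g_\delta]$, so
\[
D_u(\delta,1)\le D_\rho(\delta,1)+\int(\bar g_\delta-g)\longrightarrow0\qquad(\delta\downarrow0).
\]
Choose $\delta\le1$ with $D_u(\delta,1)\le\mu/4$. By (H2), choose constants $C_L>0$, $L=1,2,\dots$, with $\sum_LD_\rho(L,C_L)\le\mu/4$. Define
\begin{equation}\label{eq:sigma}
\sigma_i:=\frac3\mu\min\Bigl\{u_{i\delta}^{[\delta]},\ \min_{1\le L\le|i|}C_L\,\rho_{i\delta}^{[L]}\Bigr\},
\end{equation}
where the inner minimum is absent for $i=0$. Each $\sigma_i$ is positive and l.s.c. Since $u\le\rho$,
\[
\frac\mu3\,\sigma_i\ge u_{i\delta}^{[\delta]}-\sum_L\bigl(\rho_{i\delta}-C_L\rho_{i\delta}^{[L]}\bigr)_+\quad\text{a.e.},
\]
and so $\int\sigma_i\ge3/2$. A nonnegative l.s.c.\ function is an increasing limit of continuous functions with compact support. Hence there are probability densities $\pi_i\le\sigma_i$ as in Lemma~\ref{lem:shell}.

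If $\rho_0$ is not smooth, put $K:=\emptyset$. If it is smooth, then $u_0$ is continuous, and we put $K:=\{|x|\le j\}$ and make a specific choice of $\pi_0$. Before choosing $\delta$, fix a continuous $\zeta$ with compact support such that $0\le\zeta\le1$, $\zeta=1$ on $K$, and $\int\zeta u_0\ge2\mu/3$. By Dini's theorem, $\delta$ can be taken so small that also $u_0^{[\delta]}\ge u_0/2$ on the support of $\zeta$. Then $\pi_0:=\zeta u_0/\int\zeta u_0$ satisfies $\pi_0\le\sigma_0$, and $\pi_0\ge u_0/\mu$ on $K$.

\emph{Step 2: the main term.} Apply Lemma~\ref{lem:shell}, with $\eta_-$ the boundary schedule of $Y$, or the identity if $j=0$. This extends $Y$ smoothly to $B_{j+1}\times\R$. Put $g_j:=\mu\phi/(24\Lambda V)$. If $i\delta\le t\le(i+1)\delta$, then $\phi(\cdot,\cdot-t)\le\one_{E_i}+\one_{E_{i+1}}$, and both $\sigma_i$ and $\sigma_{i+1}$ are at most $3u_t/\mu$. By \eqref{eq:upper},
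\begin{equation}\label{eq:quarter}
\M_t[g_j]\le\frac{\mu}{24}\,(\sigma_i+\sigma_{i+1})\le\frac{u_t}{4}.
\end{equation}
Assertions (i) and (iii) follow from \eqref{eq:lower}.

\emph{Step 3: the positive background.} Fix $n$ and put $L:=n+1$. Then
\[
\M_t\bigl[\one_{S_j\times[-n,n]}\bigr]\le\sum_{i:\ |i\delta-t|\le L}\M_0[\one_{E_i}],
\]
and the sum has at most $2L/\delta+1$ terms. There is a constant $C$, independent of $i$, with $\M_0[\one_{E_i}]\le C\rho_{i\delta}^{[L]}$. For $|i|\ge L$ this follows from \eqref{eq:upper} and \eqref{eq:sigma}. For the finitely many other indices it holds because $\M_0[\one_{E_i}]$ is bounded with compact support. As $\rho_{i\delta}^{[L]}\le\rho_t$ for the indices in the sum, \eqref{eq:R2} holds at stage $j+1$.

Take a smooth $w_j\ge0$ with compact support in the interior of $B_{j+1}\times\R$, positive on the set in (ii). Multiply it by a constant so small that the bound in (ii) holds and, by \eqref{eq:R2}, $\M_t[w_j]\le2^{-j}\rho_t/4\le u_t/4$ for all $t$. Together with \eqref{eq:quarter}, this shows that the new residual is at least $u/2$, which gives \eqref{eq:R1} at stage $j+1$.
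\end{proof}

\section{Convergence, Regularity, and Boundedness}\label{sec:conv}

\subsection{Convergence to an exact lift}

The contraction factor in Proposition~\ref{prop:step} depends only on $d$, so the iteration removes the whole residual. This gives the main result.

\begin{theorem}[One latent variable suffices]\label{thm:main}
For a marginal curve $\rho$ on $[0,T]$ or on $[0,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\rho$ has a lift with one latent variable in which $R$ and $f_0$ are smooth.
\item[(b)] $\rho$ has a lift with some finite number of latent variables.
\item[(c)] $\rho$ is the observed marginal of a time-homogeneous Markov process on some $\R^{d+m}$, $m\ge0$, whose one-time densities are positive and jointly continuous.
\item[(d)] $\rho$ is admissible.
\end{enumerate}
If $\rho$ is admissible with $\rho_0$ smooth, then in \emph{(a)} one can take $f_0=\rho_0\otimes\N(0,1)$.
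\end{theorem}

\begin{proof}
Clearly (a) implies (b). A flow is a time-homogeneous Markov process, and its density $f_t=(f_0\circ\Phi_{-t})\,|\det\nabla\Phi_{-t}|$ is positive and jointly continuous. So (b) implies (c). Lemma~\ref{lem:nec} shows that (c) implies (d).

Assume (d), and apply Proposition~\ref{prop:step} for $j=0,1,2,\dots$. This defines a schedule field on all of $\R^d\times\R$, and hence a complete smooth field $R=\Psi_*\partial_\tau$. Put
\[
g:=\sum_j(g_j+w_j),\qquad f_0:=\Psi_\#g .
\]
The residual mass at stage $j$ is positive and at most $(1-\kappa)^j$, so $\int g=1$. By monotone convergence, $\M_t[g]\le\rho_t$. Both sides have mass one, so they agree a.e.\ for every $t$.

The sum $\sum_jg_j$ is locally finite, hence smooth. It is supported in $\{\tau\ge0\}$, which $\Psi$ maps onto $\{y\ge0\}$. By (ii), the series $\sum_jF_j$ converges uniformly with all derivatives. Therefore
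\[
F(x,y):=\int_{-\infty}^yf_0(x,y')\,dy'=\sum_jF_j(x,y)+\int_0^y\Bigl(\Psi_\#\sum_jg_j\Bigr)(x,y')\,dy'
\]
is smooth, and so is $f_0=\partial_yF$. By (ii) again, $f_0>0$ everywhere. This proves (a).

Suppose finally that $\rho_0$ is smooth. By (iii), the residual at time $0$ tends to zero at every point, so $F(x,+\infty)=\rho_0(x)$ for every $x$. Let $\Gamma$ be the standard normal distribution function. The map
\[
(x,y)\longmapsto\Bigl(x,\ \Gamma^{-1}\bigl(F(x,y)/\rho_0(x)\bigr)\Bigr)
\]
is then a smooth diffeomorphism of $\R^{d+1}$. It preserves $x$ and carries $f_0$ to $\rho_0\otimes\N(0,1)$. The image of $R$ under this map is the required field.
\end{proof}

\begin{remark}[Identifiability of the latent dimension]\label{rem:zero}
The least number of latent variables of an admissible curve is $0$ or $1$. If it is $0$, then $\|\rho_{t+s}-\rho_t\|_{L^1}$ does not depend on $t$, because diffeomorphisms preserve the $L^1$ distance between densities. Any dependence on $t$ therefore certifies that the least number is exactly one.
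\end{remark}

\subsection{Lipschitz lifts}

The field of Theorem~\ref{thm:main} need not be globally Lipschitz, whereas Assumption 1 of \cite{WJ} requires this. The next two results show that the reduction to one latent variable also occurs among Lipschitz fields. In the first, the data are regular enough for a single clock to suffice.

\begin{theorem}[Explicit lift by deconvolution]\label{thm:lip}
Let $\rho$ be a positive smooth marginal curve on $I$, and let $J$ be a smooth flux with $\partial_t\rho+\nabla\cdot J=0$. Suppose that
\begin{equation}\label{eq:tame}
|\partial^\beta\rho|+|\partial^\beta J|\le C_\beta\,\rho\quad\text{on }I\times\R^d
\end{equation}
for every space-time multi-index $\beta$. Then $\rho$ has a lift with one latent variable in which $R$ is $C^2$ and bounded together with its first and second derivatives, and $f_0$ is the product of $\rho_0$ and the standard logistic density.
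\end{theorem}

\begin{proof}
Let $\zeta$ be a smooth cutoff supported in $[-1,1]$ and equal to $1$ near $0$. For $t<0$ put
\[
J_t:=\zeta(t/\varepsilon)\sum_{n=0}^{8}\frac{t^n}{n!}\,\partial_t^nJ\big|_{t=0},\qquad
\rho_t:=\rho_0-\int_0^t\nabla\cdot J_s\,ds .
\]
For small $\varepsilon$ we have $\rho_t\ge\rho_0/2$ there. Extend in the same way beyond $T$ if $I=[0,T]$. The extended pair is $C^8$, solves the continuity equation, and satisfies \eqref{eq:tame} on $\R\times\R^d$ for $|\beta|\le8$.

For $a>0$ define
\[
\sigma:=(1-a^2\partial_t^2)^2\rho,\qquad \tilde J:=(1-a^2\partial_t^2)^2J,\qquad
k(\tau):=\frac1{4a}\Bigl(1+\frac{|\tau|}a\Bigr)e^{-|\tau|/a}.
\]
For small $a$ we have $\rho/2\le\sigma\le2\rho$, and $|\partial^\beta\sigma|+|\partial^\beta\tilde J|\le B\sigma$ for $|\beta|\le3$, with $B$ independent of $a$. Fix such an $a\le1/(4B)$. The system
\begin{equation}\label{eq:clock}
\dot x=\tilde J_\tau(x)/\sigma_\tau(x),\qquad\dot\tau=1
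\end{equation}
has a field that is bounded together with two derivatives. Since $\partial_\tau\sigma+\nabla\cdot\tilde J=0$, its flow carries $f(x,\tau):=k(\tau)\sigma_\tau(x)$ to $k(\tau-t)\sigma_\tau(x)$. The kernel $k$ is the convolution square of the Laplace density $e^{-|\tau|/a}/(2a)$, so $(1-a^2\partial_\tau^2)^2k$ is the unit mass at $0$. Integration by parts gives
\[
\int_\R k(\tau-t)\,\sigma_\tau(x)\,d\tau=\rho_t(x).
\]
There are no boundary terms, since $\rho_\tau(x)$ and its derivatives grow at most like $e^{B|\tau|}$. Thus \eqref{eq:clock} with initial density $f$ is a lift.

It remains to make the latent variable independent of $x$. The kernel is $C^2$, with $|k'|\le k/a$ and $|k''|\le k/a^2$, and $\operatorname{sign}(\tau)k'/k\le-1/(2a)$ for $|\tau|\ge a$. Hence
\[
|\partial_\tau\log f|\le\frac2a,\qquad
\operatorname{sign}(\tau)\,\partial_\tau\log f\le-\frac1{4a}\quad\text{for }|\tau|\ge a .
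\]
For $F_-:=\int_{-\infty}^\tau f$ and $F_+:=\int_\tau^\infty f$, these bounds give $F_\pm\ge af/2$ and $\min(F_-,F_+)\le Cf$. Every derivative of $F_\pm$ of order at most three is bounded by a multiple of $F_\pm$. For pure $x$-derivatives this follows under the integral sign, and the others are derivatives of $\pm f$ of order at most two. So $z:=\log(F_-/F_+)$ has bounded derivatives of orders one to three, and
\[
\partial_\tau z=f/F_-+f/F_+\ge1/C .
\]
The map $(x,\tau)\mapsto(x,z)$ is therefore a $C^3$ diffeomorphism, and both it and its inverse have bounded derivatives of orders one to three. It carries \eqref{eq:clock} to a field with the stated bounds. Given $x$, the variable $F_-/(F_-+F_+)$ is uniform under $f$, so $z$ is logistic and independent of $x$.
\end{proof}

\begin{remark}[Reduction within the Lipschitz class]
This lift satisfies Assumption 1 of \cite{WJ}, including the finiteness of the Fisher information of $f_0$. Hypothesis \eqref{eq:tame} holds on $[0,T]$ for any system \eqref{eq:ode}, with any $m$, for which $R$ and all its derivatives are bounded and $|\partial^\beta f_0|\le C_\beta f_0$. Indeed, the characteristic formula for $\log f_t$ shows that all its derivatives of positive order are bounded, and one takes $J=\int(\Pi R)f_t\,dy$.
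\end{remark}

In some models the conditional law of the latent variable is learned as well \cite{WGJ}. With this freedom, and on a finite horizon, the field need not depend on the data at all.

\begin{theorem}[One field for all data]\label{thm:universal}
There is a real-analytic, globally Lipschitz field $R_*$ on $\R^{d+1}$ such that every admissible curve on every $[0,T]$ has a lift $(R_*,f_0)$ with $f_0$ smooth.
\end{theorem}

\begin{proof}
Take a sequence $\gamma_n\in C_c^\infty(\R;\R^d)$ that is dense for locally uniform convergence, with each term repeated infinitely often. If $s_n$ increases fast enough, $U_0:=\sum_n\gamma_n(\cdot-s_n)$ is smooth, equals $\gamma_n(\cdot-s_n)$ on $[s_n-n,s_n+n]$, and satisfies $|U_0''(\tau)|\le\cosh\tau$. Whitney's theorem with $k=2$ and error $1/(1+|\tau|)$ gives a real-analytic $U$ with $|U''|\le2\cosh\tau$, such that every continuous path on a compact interval is a uniform limit of translates $U(s+\cdot)$ with $s\to\infty$. In the coordinate $y=\sinh\tau$, the system $\dot x=U'(\tau)$, $\dot\tau=1$ has the analytic Lipschitz field
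\[
R_*(x,y):=\bigl(U'(\operatorname{arsinh}y),\ \sqrt{1+y^2}\bigr).
\]
With the label $\xi=x-U(\tau)$, an initial density $g(\xi,\tau)$ produces the marginal
\[
\M^*_t[g](x)=\int g\bigl(x-U(\tau+t),\tau\bigr)\,d\tau .
\]

Multiply the members of a locally finite, compactly supported smooth partition of unity by small positive constants to obtain $w_n$, $n\ge1$, with $\M^*[w_n]\le2^{-n-1}\min(\rho,1)$ on $[0,T]\times\R^d$. Then $w:=\sum w_n$ is smooth and positive, and $\rho-\M^*[w]$ is positive and l.s.c.\ with constant mass.

Let $u$ be any positive l.s.c.\ function on $[0,T]\times\R^d$ with constant mass $\mu$, extended by its endpoint values. By Lemma~\ref{lem:nec}(i) there is $\delta>0$ such that $\sigma_i:=3u_{i\delta}^{[\delta]}/\mu$ has mass at least $3/2$ for all $i$. For the finitely many $i$ with $0\le i\le T/\delta+1$, choose $\pi_i\le\sigma_i$ and a common mesh $h$ as in Step 1 of Lemma~\ref{lem:shell}, so that $p_{i,c}h^{-d}\le2\sigma_i$ on $2c$. Put $Q:=[-h/2,h/2]^d$ and $V:=\delta h^d$.

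Consider a step path that spends the time $\delta p_{i,c}$ of the window $[i\delta,(i+1)\delta]$ at the center of $c$. Replace its jumps by straight segments of total duration $\varepsilon$, and approximate the result within $h/2$ by $U(s+\cdot)$, with $s$ as large as desired. There is a ball $B$, independent of $\varepsilon$ and $s$, such that for small $\varepsilon$
\[
\int_{i\delta}^{(i+1)\delta}\one_{U(s+\tau)+Q}\,d\tau
\le\delta\sum_cp_{i,c}\one_{2c}+\varepsilon\one_B\le\Lambda_*V\sigma_i,\qquad\Lambda_*:=2\cdot3^d+1 .
\]
Take a smooth $\phi$ with $0\le\phi\le\one_{Q\times[s,s+\delta]}$ and $\int\phi\ge V/2$, and put $g:=\mu\phi/(24\Lambda_*V)$. As in \eqref{eq:quarter}, $\M_t^*[g]\le u_t/4$ on $[0,T]$, while $\int g\ge\mu/(48\Lambda_*)$.

The function $u-\M^*[g]$ is again positive and l.s.c.\ with constant mass. Iterate this step from $u=\rho-\M^*[w]$, with $s\to\infty$. The residual mass tends to zero, and the sum of $w$ and all the terms $g$ is locally finite. This sum, written in the coordinates $(x,y)$, is the required $f_0$.
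\end{proof}

\subsection{Bounded trajectories}

In all three constructions the latent variable tends to infinity. For a scalar observable, unbounded orbits cannot always be avoided, even if the data come from a system whose orbits are bounded.

\begin{proposition}[Escape of the latent variable]\label{prop:escape}
Let $d=1$, $\lambda>0$, and $\rho_t=\N(a(t),1)$ on $[0,\infty)$, with $a(t)=\lambda\cos t+\lambda\cos\sqrt2t$. This curve has a linear lift with three latent variables whose orbits are all bounded. In every lift with one latent variable, the forward orbit is bounded with probability at most $2/\lambda^2$.
\end{proposition}

\begin{proof}
For the first claim, take two planar rotations with angular speeds $1$ and $\sqrt2$, started independently from $\N((\lambda,0),\frac12I_2)$, and let $x$ be the sum of their first coordinates.

Now take a planar lift and a bounded forward orbit $q(t)=(x(t),y(t))$. Put
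\[
e:=\liminf_{T\to\infty}\frac1T\int_0^T\bigl(x(t)-a(t)\bigr)^2dt .
\]
Along a suitable sequence of times, the empirical measures of $(q(t),t,\sqrt2t)$ on $\R^2\times(\R/2\pi\mathbb Z)^2$ converge to a compactly supported probability measure $\nu$. It is invariant under the product flow, and
\[
e=\int(x-\lambda\cos\vartheta_1-\lambda\cos\vartheta_2)^2\,d\nu .
\]
By the Poincar\'e recurrence theorem, $\nu$-almost every point has a recurrent planar component. By the Poincar\'e--Bendixson theorem, a recurrent orbit of a planar $C^1$ flow is an equilibrium or is periodic. A periodic function cannot have nonzero Fourier components at both of the frequencies $1$ and $\sqrt2$. By Bessel's inequality, the time average of the integrand is therefore at least $\lambda^2/2$ along $\nu$-almost every orbit. Birkhoff's ergodic theorem gives $e\ge\lambda^2/2$.

Finally, $\mathbb E(x(t)-a(t))^2=1$ for all $t$, so Fatou's lemma gives $1\ge\frac12\lambda^2\,\mathbb P(\text{the forward orbit is bounded})$.
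\end{proof}

Table~\ref{tab} compares the three existence results.

\begin{table}[h]
\centering
\small
\begin{tabular}{lllll}
\hline
Theorem & data & horizon & field & initial latent law\\
\hline
\ref{thm:main} & admissible, $\rho_0$ smooth & any & smooth & independent Gaussian\\
\ref{thm:lip} & \eqref{eq:tame} & any & explicit, bounded, Lipschitz & independent logistic\\
\ref{thm:universal} & admissible & finite & fixed, analytic, Lipschitz & depends on the data\\
\hline
\end{tabular}
\caption{Exact lifts with one latent variable.}\label{tab}
\end{table}

\section{Examples}\label{sec:examples}

\subsection{Example 1: Diffusion as a reversible flow}

Let $\rho_t=e^{t\Delta}\rho_0$, where $\rho_0$ is a smooth positive probability density. By Theorem~\ref{thm:main}, a smooth autonomous flow on $\R^{d+1}$, started from $\rho_0\otimes\N(0,1)$, has these marginals for all $t\ge0$. The distance $\|\rho_{t+1}-\rho_t\|_{L^1}$ is positive at $t=0$ and tends to zero. By Remark~\ref{rem:zero}, the heat flow needs exactly one latent variable.

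If $|\partial^\beta\rho_0|\le C_\beta\rho_0$, as for $\rho_0\propto\exp(-\sqrt{1+|x|^2})$, then convolution with the heat kernel preserves these bounds. So \eqref{eq:tame} holds on $[0,\infty)$ with $J=-\nabla\rho$. For $\tau\ge0$ the lift \eqref{eq:clock} reads
\[
\dot x=-\nabla\log\bigl[e^{\tau\Delta}(1-a^2\Delta^2)^2\rho_0\bigr](x),\qquad\dot\tau=1 .
\]
Theorem~\ref{thm:main} also covers processes with jumps. For any L\'evy process $Z$ started at zero and any bounded smooth positive $\rho_0$, the density $\mathbb E\rho_0(x-Z_t)$ is positive and jointly continuous.

\subsection{Example 2: Hidden linear modes}

The first experiment of \cite{WJ} observes one coordinate of a three-mode linear system with Gaussian initial data. By Theorem~\ref{thm:main}, a smooth planar flow with one independent Gaussian latent variable has the same observed marginal at every $t\ge0$. The same holds for a chain of any finite length. The weak loss of \cite{WJ} vanishes for this planar model for every choice of test functions and observation times. The parameters remain identifiable within the linear family used there, but the number of hidden modes is an input of that model class.

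\subsection{Example 3: Curves with no lift}

Let $\rho_t=\N(a(t),1)$ on $[0,\infty)$. Condition (H1) makes $t\mapsto\rho_t$ uniformly continuous in $L^1$, and hence makes $a$ uniformly continuous. Conversely, let $a$ have a modulus of continuity $\omega$, and let $\varphi$ be the standard normal density. Then $\rho_t^{[L]}(x)\ge\varphi(|x-a(t)|+\omega(L))$, and dominated convergence gives (H1) and (H2). So a lift exists if and only if $a$ is uniformly continuous. The curve $\N(\sin t^2,1)$ has a planar lift on every $[0,T]$, but on $[0,\infty)$ it has no lift in any dimension.

Condition (H2) is a separate obstruction. Let $b$ be a smooth probability density supported in $[0,1]$, and put
\[
\rho_t(x):=\bigl(1-\tfrac12e^{-t}\bigr)\,b(x-t)+\tfrac12e^{-t}\varphi(x-t).
\]
Both summands satisfy (H1), and so does their sum. On $[t,t+1]$ we have $\rho_t^{[1]}\le\rho_{t+1}\le e^{-t}$, so $D_\rho(1,C)=1$ for every $C$. This curve has no lift either.

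\section{Conclusion}

The marginal curves of autonomous Liouville flows with positive continuous initial density are exactly the admissible curves, and each of them is attained with one latent variable. Neither more hidden dimensions nor Markovian noise produce new curves in this class. In particular, the recasting of diffusion as a reversible deterministic flow holds exactly, for all times, in dimension $d+1$.

Each lift is built for one initial law and matches one-time marginals only. To infer a larger hidden dimension one needs further information, such as multi-time statistics, several experiments, or restrictions on the field. Proposition~\ref{prop:escape} shows that boundedness of the orbits is one such restriction in the plane. Whether it can force arbitrarily many latent variables is not settled here.

\end{document}
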